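# Offline Bandits with Multiple Optima under Any Behavior Policy: Minimax Rates and the Price of Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider an offline bandit with $A$ arms, at most $K$ of which are suboptimal. With $n$ uniformly logged samples, the minimax suboptimality is $\tilde\Theta(K/\sqrt{An})$, and the empirical best arm attains it without knowing $K$ (Ji et al., 2026a). Non-uniform logging was left open. For every behavior policy, we determine up to logarithmic factors which guarantees can hold simultaneously for $K=1,\dots,A-1$, provided each arm receives logarithmically many samples. In particular, we obtain the minimax rate in closed form. Our lower bounds show that two features of the uniform case do not extend. First, all rules that score arms separately, including empirical maximization, lower confidence bounds and KL-PCB, can be suboptimal by a factor $\tilde\Omega(\sqrt A)$. Second, not knowing $K$ costs a factor $\tilde\Theta(\sqrt A)$ for the worst behavior policy, even if $K$ is known to be 1 or 2. A polynomial-time algorithm attains every achievable trade-off up to logarithmic factors.

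## 1 Introduction

Many decision problems have several correct answers, and a learner needs only one of them. Such problems also arise in the theory of KL-regularized offline learning. Ji et al. (2026a) found that bandits with many tied optimal arms are the hard instances when regularization is small.

This led them to study offline multi-armed bandits (MABs) with $K$ suboptimal arms among $A$. For a uniform behavior policy, they proved that the minimax suboptimality is $\tilde\Theta(K/\sqrt{An})$ and that the empirical best arm attains it. Di et al. (2026) then found the exact logarithmic factors, again for uniform logging. Logged data, however, usually come from a policy that favors some arms. Ji et al. (2026a, Appendix B) leave this case open.

> *How far does the theory of offline bandits with multiple optima extend beyond uniform logging?*

We answer this question up to logarithmic factors. Sort the behavior probabilities as $p_1\ge\dots\ge p_A$, let $\sigma_a=(np_a)^{-1/2}$, and define

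$$
T_K=\sum_{a>K}\frac1{\sigma_a},\qquad
\rho_K=\max_{0\le m\le K}\min\Big\{\sigma_{K+1-m},\ \min_{1\le j\le A-K}\sigma_{K+j}\frac{m+\sqrt j}{j}\Big\}. \tag{1}
$$

Our contributions are the following.

- **The minimax rate.** It is $\tilde\Theta(\min\{K/T_K,\rho_K\})$ for every behavior policy and every $K$. The first term comes from spreading the output policy over many arms. The second comes from pooling their data.
- **All trade-offs for unknown $K$.** We give an explicit condition on pairs $k\le K$ that is necessary and sufficient for a sequence of guarantees to be achievable by one algorithm. The worst-case price of adapting to $K$ is $\tilde\Theta(\sqrt A)$.
- **A lower bound for index rules.** Rules that score arms separately can lose a factor $\tilde\Omega(\sqrt A)$ even when they know $K$. This covers both algorithms of Ji et al. (2026a).

**Table 1.** Minimax suboptimality with at most $K$ suboptimal arms, under the sample size condition (2).

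| Work | Behavior policy | Range of $K$ | Minimax rate | Unknown $K$ |
|---|---|---|---|---|
| Ji et al. (2026a) | uniform | all | $\tilde\Theta(K/\sqrt{An})$ | free up to logarithms |
| Di et al. (2026) | uniform | all | $\Theta\big(\log\frac{A}{A-K}\sqrt{\frac{A}{n\log A}}\big)$, Gaussian noise | – |
| Di et al. (2026) | any | $K=A-1$ | $\Theta\big(\max_a\sigma_a\sqrt{\log(A+2-a)}\big)$ | – |
| This work | any | all | $\tilde\Theta(\min\{K/T_K,\rho_K\})$ | all trade-offs |

**Notation.** We write $[A]=\{1,\dots,A\}$, $\ell=\log(eA)$ and $\iota=\log(2/p_A)$. Thus $\sum_{j\le A}1/j\le\ell\le2\iota$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ also hide powers of $\iota$.

## 2 Related Work

**Offline Bandits.** Pessimism under single-policy coverage is analyzed by Rashidinejad et al. (2021), and with KL regularization by Zhao et al. (2026) and Ji et al. (2026a). Xiao et al. (2021) show that confidence-adjusted index rules are minimax optimal over all reward vectors, and that no algorithm is instance optimal. Di et al. (2026) characterize convex reward classes. The multiple-optima class is not convex, and they determine its rate separately for uniform logging. Our pooled confidence bounds are a form of policy-level pessimism (Zanette et al., 2021).

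**Bandits with Multiple Optima.** Online regret and the failure of online adaptation are studied by Zhu and Nowak (2020), de Heide et al. (2021) and Ji et al. (2026b). There the obstacle is how to allocate exploration. An offline learner has no such choice, so our obstruction is different.

**Lower Bound Techniques.** Carpentier et al. (2021) estimate the extreme mean of equal-variance Gaussians when most means are tied. We use their Hahn–Banach approach to moment matching, which goes back to Lepski et al. (1999). Comparing two nested classes follows Cai and Low (2004). Related comparisons appear in tolerant testing (Canonne et al., 2022) and, closest to ours, in adaptive confidence intervals for a contaminated Gaussian mean (Wang et al., 2026). Those works do not concern choosing an arm. Our Lemma B.1 adapts the pairing argument of Ji et al. (2026a), which uses a change of measure from Degenne and Koolen (2019).

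## 3 Preliminaries

There are $A\ge2$ arms with unknown means $r\in[0,1]^A$. The known behavior policy $\pi^{\mathsf{ref}}$ has probabilities $p_1\ge\dots\ge p_A>0$. The data are $n$ independent action–reward pairs with actions drawn from $\pi^{\mathsf{ref}}$. Given the action, the reward noise is centered and 1-sub-Gaussian. Let $r^*=\max_ar_a$, $\Delta_a=r^*-r_a$ and $\mathrm{SubOpt}(\pi)=\sum_a\pi(a)\Delta_a$.

Throughout the paper we assume

$$n\ge c_0\,\iota/p_A \tag{2}$$

for a large universal constant $c_0$. For uniform logging this reads $n\gtrsim A\log A$.

**Minimax Risk.** For $K\in[A-1]$, let $\mathrm{MAB}_K$ be the class of instances with at most $K$ suboptimal arms. The risk of an algorithm with output $\hat\pi$ is

$$\mathfrak R_K=\sup_{\mathrm{MAB}_K}\mathbb E[\mathrm{SubOpt}(\hat\pi)].$$

It is nondecreasing in $K$. Its infimum over algorithms is the minimax risk $\mathfrak R_K^*$. Our lower bounds use Gaussian noise. By continuity in $r$, they also hold for instances with exactly $K$ suboptimal arms.

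**A Two-Class Modulus.** Fix $1\le k\le K\le A-1$. Call the arms $a\le K$ the *head* and the others the *tail*. Let $\phi(m,j)=\min\{m,k+\sqrt j\}$. For integers $0\le m\le K$, define

$$
\mathrm{head}(m)=\max_{m/2\le j\le K}\sigma_{K+1-j}\sqrt{\frac{\phi(m,j)}m}\quad(m\ge1),\qquad \mathrm{head}(0)=\sigma_{K+1},
$$

$$
\mathrm{tail}(m)=\min_{\max\{2m,1\}\le j\le A-K}\sigma_{K+j}\frac{\sqrt{m\,\phi(m,j)}+\sqrt j}{j}.
$$

Here $j$ is an integer and $\min\emptyset=\infty$. Set

$$\omega(K,k)=\max_{0\le m\le K}\min\{\mathrm{head}(m),\mathrm{tail}(m)\}.$$

The modulus $\omega(K,k)$ measures how far $r^*$ can exceed its apparent value when an instance in $\mathrm{MAB}_K$ imitates one in $\mathrm{MAB}_k$. The index $m$ counts suboptimal tail arms. In $\mathrm{MAB}_K$, having $m$ of them forces at least $m$ optimal arms in the head. On the diagonal, $\omega(K,K)\asymp\rho_K$ by Lemma A.1.

**Definition 3.1.** A sequence $0\le B_1\le\dots\le B_{A-1}$ is *feasible at $k$* if

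$$B_K\ge\omega(K,k)\quad\text{or}\quad B_k\ge k/T_K\qquad\text{for each }K=k,\dots,A-1.$$

It is *feasible* if it is feasible at every $k$.

## 4 Algorithm and Suboptimality Analysis

The algorithm takes a nondecreasing sequence of targets $B$. It computes a lower confidence bound on $r^*$ and tests, for each $K$, whether that bound is accurate enough for the target $B_K$. It then spreads its output over enough arms to protect against the cases it could not rule out. This last choice is in the spirit of Lepski (1990).

Let $\beta=c_1\sqrt\iota$ for a large universal constant $c_1$. Let $d_K(a)=K+1-a$ for $a\le K$, and $d_K(a)=a-K$ for $a>K$.

**Algorithm 1.**

1. *Split.* Let $N_a$ be the number of samples of arm $a$. If some $N_a<np_a/2$, output the uniform policy. Otherwise let $X_a,Y_a,Z_a$ be the means of three disjoint batches of $\lfloor N_a/3\rfloor$ samples.
2. *Screen.* Let $L_0=\max_a(X_a-\beta\sigma_a)$ and $\mathcal A_0=\{a:X_a+\beta\sigma_a\ge L_0\}$.
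3. *Pool.* For each interval $I\subseteq[A]$ that meets $\mathcal A_0$, let
$$L_I=\frac{\sum_{a\in I\cap\mathcal A_0}Y_a-\beta\sigma_{\max I}\sqrt{|I|}}{|I\cap\mathcal A_0|}.$$
Let $L$ be the largest of $L_0$ and all the $L_I$.
4. *Test.* For $k\le K$, let
$$\hat Q_{K,k}(\theta)=\sum_{a\in\mathcal A_0,\ a>k}\frac{(Y_a-\theta)(Z_a-\theta)}{\sigma_a^2\,\big(k+\sqrt{d_K(a)}\big)}.$$
Call $K$ *cleared* if some $k\le K$ and $\theta\in[L,L+8\beta B_K]$ satisfy $\omega(K,k)\le B_K$ and $\hat Q_{K,k}(\theta)\le26\beta^2$. Let $\hat K$ be the largest uncleared $K$ with $K/T_K\le B_K$, or $0$ if there is none.
5. *Spread.* Let $\mathcal A_1=\{a:X_a+\beta\sigma_a\ge L\}$, or $\mathcal A_1=\mathcal A_0$ if that set is empty. Output
$$\hat\pi(a)\propto\mathbf 1\{a\in\mathcal A_1\}/\max\{\sigma_a,\sigma_{\hat K+1}\}.$$

Each test minimizes a quadratic over an interval, so the algorithm runs in polynomial time.

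**Lemma 4.1.** Condition on logged actions with $N_a\ge np_a/2$ for all $a$. There is an event $\mathcal E$ of probability at least $1-p_A^4$ on which $L\le r^*$ and the following hold for all $k\le K$.

(a) If the instance is in $\mathrm{MAB}_k$, then $r^*-L\le8\beta\,\omega(K,k)$ and $\hat Q_{K,k}(r^*)\le26\beta^2$.

(b) If the instance is in $\mathrm{MAB}_K$, then every $\theta\ge L$ with $\hat Q_{K,k}(\theta)\le26\beta^2$ satisfies $r^*-\theta\le16\beta\,\omega(K,k)$.

**Theorem 4.2.** If $B$ is feasible at $k$, Algorithm 1 has $\mathfrak R_k\lesssim\sqrt\iota\,B_k$. With input $B=0$, it has $\mathfrak R_k\lesssim\sqrt\iota\,\rho_k$ for every $k$.

## 5 Hardness Results

Our main result shows that feasibility is also necessary.

**Theorem 5.1.** There is a universal $c>0$ such that, for every behavior policy, every algorithm and all $1\le k\le K\le A-1$,

$$\mathfrak R_K\ge\frac{c\,\omega(K,k)}{\ell^3}\qquad\text{or}\qquad\mathfrak R_k\ge\frac{c\,k}{T_K\sqrt\ell}.$$

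**Corollary 5.2.** For any algorithm, the sequence $B_K=\ell^3\mathfrak R_K/c$ is feasible. With this input, Algorithm 1 matches that algorithm on all classes $\mathrm{MAB}_K$ at once, up to a factor $O(\ell^3\sqrt\iota)$. Moreover,

$$\ell^{-3}\min\{K/T_K,\rho_K\}\ \lesssim\ \mathfrak R_K^*\ \lesssim\ \sqrt\iota\,\min\{K/T_K,\rho_K\}.$$

The next theorem concerns *index rules*. Such a rule gives each arm a score and plays the highest score, breaking ties uniformly or by a fixed order. The score of an arm may use $K$, $\pi^{\mathsf{ref}}$, all logged actions, that arm's rewards, and randomness independent across arms. The output policy is the law of the winner given the data.

Empirical maximization and confidence-bound rules are index rules. So is KL-PCB (Zhao et al., 2026; Ji et al., 2026a) in its tabular form, for every $\eta$ and every per-arm penalty. Indeed, its policy $\hat\pi(a)\propto p_ae^{\eta\hat r_a}$ arises by adding independent Gumbel noise to the scores $\log p_a+\eta\hat r_a$.

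**Theorem 5.3.** Every index rule has $\mathfrak R_K\gtrsim\ell^{-1/2}\min\{\sigma_{K+1},K/T_K\}$.

**Corollary 5.4.** Let $A\ge4$ be even. Let $\pi^{(b)}$ be the behavior policy with weight $A^3$ on each of the first $b$ arms and weight 1 on each other arm.

(a) Under $\pi^{(A/2)}$, every index rule has $\mathfrak R_{A/2}\ge\tilde\Omega(\sqrt A)\,\mathfrak R^*_{A/2}$.

(b) Under $\pi^{(2)}$, every algorithm has $\max\{\mathfrak R_1/\mathfrak R_1^*,\ \mathfrak R_2/\mathfrak R_2^*\}\ge\tilde\Omega(\sqrt A)$.

(c) For any number of arms and any behavior policy, Algorithm 1 with $B=0$ has $\mathfrak R_K\le\tilde O(1+\sqrt A/K)\,\mathfrak R_K^*$ for all $K$. Hence (b) is tight.

**Remark 5.5 (When adaptation is free).** The sequence $B_K=2K\sigma_A/A$ is always feasible. For $K\le A/2$ we have $T_K\ge A/(2\sigma_A)$, and for larger $K$ we have $B_K\ge\sigma_A\ge\omega(K,k)$. On the other hand, Lemma A.1(ii) gives $\mathfrak R^*_K=\tilde\Omega(K/T_0)$. If $p_a\propto a^{-s}$ for a fixed $0\le s<2$, then $T_0$ has order $A/\sigma_A$, so one algorithm is near-optimal for all $K$. The case $s=0$ recovers $K/\sqrt{An}$.

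**Remark 5.6 (A square-root trade-off).** Adaptation can change the dependence on $K$. For large $J$, take 2 arms of weight $J^6$, $J$ arms of weight 1, and $J^4$ arms of weight $J^{-4}$. Let $\sigma=\sigma_3$ and $2\le K\le J/4$. Then $\mathfrak R_K^*=\tilde\Theta(\sigma K/J^2)$. Among algorithms that are near-optimal on $\mathrm{MAB}_1$, the best possible risk is instead $\tilde\Theta\big(\sigma(J^{-1/2}+\sqrt K\,J^{-3/4})\big)$. See Appendix B.4.

**Remark 5.7 (Small KL regularization).** Every policy has $0\le\mathsf{KL}(\pi\|\pi^{\mathsf{ref}})\le\iota$. Subtracting $\eta^{-1}\mathsf{KL}(\pi\|\pi^{\mathsf{ref}})$ from the objective therefore changes suboptimality by at most $\iota/\eta$. All our risk bounds are $\gtrsim1/(\ell^3T_0)$, and $T_0\le\sqrt{An}$. They thus hold for the regularized objective once $\eta$ exceeds a large constant times $\iota\ell^3\sqrt{An}$.

## 6 Proof Overview of Hardness Results

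### 6.1 Mechanism behind the Hard Instances

Consider $\pi^{(2)}$ and suppose all arms look equally good. The two favored arms are known almost exactly, and each other arm has standard error $\sigma$.

If at most one arm is suboptimal, the better favored arm is essentially optimal. If two can be suboptimal, all the other arms might be better by $\sigma/\sqrt A$, which the data cannot detect. A learner can avoid this loss only by playing those arms. But one of them might be worse by about $\sigma$, so playing them costs at least about $\sigma/A$. The learner must therefore lose $\sigma/\sqrt A$ on $\mathrm{MAB}_2$ or $\sigma/A$ on $\mathrm{MAB}_1$.

### 6.2 Proof Outline of Theorem 5.1

We build two priors with nearly the same data distribution. The first lies mostly on $\mathrm{MAB}_K$, the second lies mostly on $\mathrm{MAB}_k$, and their optimal values differ by about $\omega(K,k)$.

Under the first prior, arms near position $K$ are randomly lowered so that their averages hide the higher optimal value. This leaves excess variance, which is what Step 4 tests for. Where that variance would be detectable, the second prior uses its $k$ suboptimal arms to match many moments.

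A pairing argument shows that under the first prior, low risk requires playing the least sampled arms. Under the second prior, the same argument shows that playing those arms costs about $\min\{k/T_K,\omega(K,k)\}$.

## 7 Conclusion and Future Work

We have characterized the achievable risks of offline bandits with multiple optima under any behavior policy. Outside the uniform case, optimal learning can require pooling data across arms, and one algorithm need not be optimal for all $K$.

Our bounds differ by a factor $\ell^3\sqrt\iota$, so the results of Di et al. (2026) remain sharper in the two special cases they cover. Exact logarithmic factors, sample sizes below (2), and moderate regularization remain open.

## Appendix A: Proof of Theorems in Section 4

### A.1 Properties of the Modulus

**Lemma A.1.** For $1\le k\le K\le A-1$:

(i) $\rho_K\le\omega(K,K)\le4\rho_K$.

(ii) $(K-i)/T_i\le2\min\{\omega(K,K),K/T_K\}$ for $0\le i\le K$.

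(iii) $\rho_K\le\ell(K+\sqrt A)/T_K$.

(iv) $1/T_K\le\omega(K,k)\le\sigma_{K+1}$.

*Proof.* Monotonicity of $\sigma_a$ gives $j/\sigma_{K+j}\le T_K$. Taking $m=0$ proves the lower bound in (iv). The upper bound holds because $\mathrm{head}(m)\le\sigma_{K+1}$.

Now let $k=K$. Then $\phi(m,j)=m$ and $\mathrm{head}(m)=\sigma_{K+1-\lceil m/2\rceil}$. Let $g(m)$ be the minimum over $j$ in (1).

(i) We have $\mathrm{head}(m)\ge\sigma_{K+1-m}$ and $\mathrm{tail}(m)\ge g(m)$, which gives the first inequality. The terms of $g(m)$ with $j<2m$ are at least $\sigma_{K+1}/2$. Hence $\min\{\mathrm{head}(m),\mathrm{tail}(m)\}\le2\min\{\mathrm{head}(m),g(m)\}$. Finish with $g(m)\le2g(\lceil m/2\rceil)$.

(ii) The comparison with $K/T_K$ is immediate. Let $m=K-i\ge1$. At least $m/2$ arms lie in $(i,\,K+1-\lceil m/2\rceil]$, so $\mathrm{head}(m)\ge m/(2T_i)$. Also $\mathrm{tail}(m)\ge m/T_K\ge m/T_i$.

(iii) Since $T_K\le\ell\max_j(j/\sigma_{K+j})$, some $j$ has $\sigma_{K+j}/j\le\ell/T_K$. Use this $j$ in (1). ∎

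### A.2 Proof of Lemma 4.1

**The event.** Each batch has at least $np_a/9$ samples. So the errors of $X_a,Y_a,Z_a$ are independent and $3\sigma_a$-sub-Gaussian. Let $Q_{K,k}$ be $\hat Q_{K,k}$ with $Y_a$ and $Z_a$ replaced by $r_a$. Define $\mathcal E$ by

$$|X_a-r_a|\le\beta\sigma_a,\qquad\Big|\sum_{a\in I\cap\mathcal A_0}(Y_a-r_a)\Big|\le\beta\sigma_{\max I}\sqrt{|I|},$$

$$|\hat Q_{K,k}(\theta)-Q_{K,k}(\theta)|\le\tfrac12Q_{K,k}(\theta)+2\beta^2, \tag{3}$$

for all arms $a$, intervals $I$, pairs $k\le K$ and $\theta\in\mathbb R$.

The first two conditions are sub-Gaussian tail bounds, since $\mathcal A_0$ is independent of $(Y,Z)$. For (3), condition on $\mathcal A_0$ and put

$$v_a=\frac{\mathbf 1\{a\in\mathcal A_0,\,a>k\}}{k+\sqrt{d_K(a)}},\quad\xi_a=\frac{Y_a-r_a}{\sigma_a},\quad\zeta_a=\frac{Z_a-r_a}{\sigma_a}.$$

Then

$$\hat Q_{K,k}(\theta)-Q_{K,k}(\theta)=\sum_av_a\frac{r_a-\theta}{\sigma_a}(\xi_a+\zeta_a)+\sum_av_a\xi_a\zeta_a.$$

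As $\theta$ varies, the vector $(\sqrt{v_a}(r_a-\theta)/\sigma_a)_a$ stays in a subspace of dimension at most two. The projection of $(\sqrt{v_a}(\xi_a+\zeta_a))_a$ onto this subspace has norm at most $\beta$ with high probability. In that case the first sum is bounded in absolute value by $\beta\sqrt{Q_{K,k}(\theta)}\le(Q_{K,k}(\theta)+\beta^2)/2$ for all $\theta$.

Since $\|v\|_\infty\le1$ and $\|v\|_2^2\le2\ell$, Lemma C.1(b) bounds the second sum by $\beta^2$. For large $c_1$, each of these $O(A^2)$ events fails with probability at most $(p_A/2)^{10}$. As $A\le1/p_A$, a union bound gives $\mathbb P(\mathcal E^c)\le p_A^4$.

On $\mathcal E$ we have $L\le r^*$, and all optimal arms belong to $\mathcal A_1\subseteq\mathcal A_0$. Moreover,

$$r^*-L\le r^*-L_0\le2\beta\sigma_a\quad\text{for every optimal arm }a. \tag{4}$$

In $\mathrm{MAB}_k$, one of the first $k+1$ arms is optimal. Every $a\in\mathcal A_0$ has $r_a\ge L_0-2\beta\sigma_a$. Therefore, in $\mathrm{MAB}_k$,

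$$\Delta_a\le4\beta\sigma_a\quad\text{for all }a\in\mathcal A_0\text{ with }a>k. \tag{5}$$

In both parts below, let $m$ be the number of suboptimal arms $a>K$. We use two facts.

- If $m=0$, arm $K+1$ is optimal. If $m\ge1$, the head has at least $m$ optimal arms. In either case (4) gives $r^*-L\le2\beta\sigma_{K+1-m}$.
- For $\max\{2m,1\}\le j\le A-K$, the interval $I_j=\{K+1,\dots,K+j\}$ has at least $j/2$ optimal arms.

**Part (a).** Here $m\le k$, so $\phi(m,j)=m$ and $\sigma_{K+1-m}\le\mathrm{head}(m)$. By (5),

$$r^*-L_{I_j}\le\frac{4\beta m\sigma_{K+j}+2\beta\sigma_{K+j}\sqrt j}{j/2}.$$

Thus $r^*-L\le8\beta\min\{\mathrm{head}(m),\mathrm{tail}(m)\}\le8\beta\omega(K,k)$.

Also, $Q_{K,k}(r^*)$ has at most $k$ nonzero terms, each at most $16\beta^2/k$ by (5). Then (3) gives $\hat Q_{K,k}(r^*)\le26\beta^2$.

**Part (b).** We may assume $\delta=r^*-\theta>0$. By (3), $Q_{K,k}(\theta)\le64\beta^2$.

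For the tail, $\theta\ge L_{I_j}$ implies $\sum_{a\in I_j\cap\mathcal A_0}(r_a-\theta)\le2\beta\sigma_{K+j}\sqrt j$. Hence

$$\frac{j\delta}2\le2\beta\sigma_{K+j}\sqrt j+\sum_{a\in I_j\cap\mathcal A_0,\ \Delta_a>0}(\theta-r_a).$$

The last sum has at most $m$ terms. By (5), applied with $K$ in place of $k$, it is at most $4\beta m\sigma_{K+j}$. By Cauchy–Schwarz and the bound on $Q_{K,k}(\theta)$, it is also at most $8\beta\sigma_{K+j}\sqrt{m(k+\sqrt j)}$. So $\delta\le16\beta\,\mathrm{tail}(m)$.

For the head, first suppose $m\le4k$. Then $\delta\le2\beta\sigma_{K+1-m}\le4\beta\,\mathrm{head}(m)$.

Now suppose $m>4k$. At least $m/4$ optimal head arms satisfy both $a>k$ and $d_K(a)\ge m/2$. One of them, say $a=K+1-j$, contributes at most $256\beta^2/m$ to $Q_{K,k}(\theta)$. That is,

$$\delta\le16\beta\sigma_a\sqrt{(k+\sqrt j)/m}.$$

By (4), also $\delta\le2\beta\sigma_a$. Together these give $\delta\le16\beta\,\mathrm{head}(m)$. ∎

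### A.3 Proof of Theorem 4.2

Fix an instance in $\mathrm{MAB}_k$ and work on $\mathcal E$. Let $i=A-|\mathcal A_1|\le k$ and $i'=\max\{i,\hat K\}$. The set $\mathcal A_1$ contains at most $k-i$ suboptimal arms, each with

$$\Delta_a\le r^*-L+2\beta\sigma_a.$$

The weights $1/\max\{\sigma_a,\sigma_{\hat K+1}\}$ are nonincreasing in $a$, so their sum over $\mathcal A_1$ is at least $T_{i'}$.

**Case 1: $\hat K\ge k$.** If $B_{\hat K}\ge\omega(\hat K,k)$, then $\theta=r^*$ would clear $\hat K$ by Lemma 4.1(a). So feasibility gives $B_k\ge k/T_{\hat K}$. By (4), $r^*-L\le2\beta\sigma_{\hat K+1}$. Therefore

$$\mathrm{SubOpt}(\hat\pi)\le4\beta k/T_{\hat K}\le4\beta B_k.$$

**Case 2: $\hat K<k$.** Either $k$ is cleared or $k/T_k>B_k$. If $k$ is cleared, Lemma 4.1(b) gives $r^*-L\le24\beta B_k$. Otherwise feasibility gives $B_k\ge\omega(k,k)$, and Lemma 4.1(a) yields the same bound. Next,

$$\mathrm{SubOpt}(\hat\pi)\le r^*-L+2\beta\frac{k-i}{T_{i'}}\le r^*-L+2\beta\Big(\frac{k-i'}{T_{i'}}+\frac{\hat K}{T_{\hat K}}\Big). \tag{6}$$

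Feasibility gives $B_k\ge\min\{\omega(k,k),k/T_k\}$. So the first fraction in the parentheses is at most $2B_k$ by Lemma A.1(ii). The second is zero or at most $B_{\hat K}\le B_k$. Hence $\mathrm{SubOpt}(\hat\pi)\le30\beta B_k$.

**The input $B=0$.** Here $\hat K=0$. Inequality (6), Lemma 4.1(a) and Lemma A.1 give $\mathrm{SubOpt}(\hat\pi)\le12\beta\omega(k,k)\le48\beta\rho_k$.

**Failure events.** Suppose Step 1 does not stop the algorithm. Then $\hat\pi$ is supported on $\mathcal A_0$, so

$$\mathrm{SubOpt}(\hat\pi)\le2\beta\sigma_A+2\max_a|X_a-r_a|.$$

The right side has $L^2$ norm $O(\beta\sigma_A)$. By Cauchy–Schwarz, $\mathcal E^c$ contributes $O(\beta\sigma_Ap_A^2)$ to the risk. Step 1 stops with probability at most $Ae^{-np_A/8}\lesssim\sigma_Ap_A^2$, by (2).

Finally, $\sigma_Ap_A^2\le1/\sqrt{An}\le1/T_0$. By Lemma A.1(ii), this is at most $2\min\{\omega(k,k),k/T_k\}$. Both contributions are therefore absorbed in the claimed bounds. ∎

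## Appendix B: Proof of Theorems in Section 5

### B.1 Reduction and Two Lemmas

Take standard Gaussian noise and write $r_a=(1+\sigma_a\mu_a)/2$ with $\mu\in[-1,1]^A$. By (2), $r\in[0,1]^A$. Suppose we observe independent variables $U_a\sim\mathcal N(\mu_a,1)$.

We can simulate the offline data from $U$. Draw the logged actions conditionally on $N_a\le4np_a$ for all $a$, an event of probability at least $1/2$. For arm $a$, take $N_a$ copies of $(1+\sigma_aU_a)/2$. Add an independent centered Gaussian vector with covariance $\mathrm{Id}-\mathbf 1\mathbf 1^\top/(4np_a)$, which is positive semidefinite. The result is $N_a$ independent $\mathcal N(r_a,1)$ rewards.

Run the given algorithm on these data and draw $\hat a$ from its output. For every $K$ and every $\mu$ whose instance lies in $\mathrm{MAB}_K$,

$$\mathbb E_\mu\big[\max_b\sigma_b\mu_b-\sigma_{\hat a}\mu_{\hat a}\big]\le4\mathfrak R_K. \tag{7}$$

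Set $\epsilon_0=(8\log(100A))^{-1/2}$.

**Lemma B.1 (Pairing).** Let $h\ge0$ and $x_a=h/\sigma_a$. Let $\mu\in[-1,1]^A$ have independent coordinates with $\mu_a\le x_a$, and call arm $a$ *low* if $\mu_a<x_a$. Let $g>0$ and $\mathcal B\subseteq[A]$. Suppose each $a\in\mathcal B$ satisfies:

1. whenever $a$ is low, $h-\sigma_a\mu_a\ge g$;
2. either $a$ is always low, or some $y_a\in[x_a-\epsilon_0,x_a)$ has $\mathbb P(\mu_a=y_a)\,\sigma_a(x_a-y_a)\ge g$.

Then, for every $K\in[A-1]$,

$$\mathbb P(\hat a\in\mathcal B)\le\mathbb P(\text{at least }K\text{ arms are low})+12\mathfrak R_K/g+0.01.$$

*Proof.* Let $V_a$ be the event that at most $K-1$ arms other than $a$ are low. On $V_a$, the instance lies in $\mathrm{MAB}_K$ and $\max_b\sigma_b\mu_b=h$. So (7) gives

$$\sum_a\mathbb E\big[(h-\sigma_a\mu_a)\mathbf 1\{\hat a=a\}\mathbf 1_{V_a}\big]\le4\mathfrak R_K.$$

By condition 1, $\sum_{a\in\mathcal B}\mathbb P(\hat a=a,\,a\text{ low},\,V_a)\le4\mathfrak R_K/g$.

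By condition 2, $\sum_a\mathbb P(\hat a=a,V_a\mid\mu_a=y_a)\le4\mathfrak R_K/g$, where the sum is over arms of $\mathcal B$ that are not always low. Given $U_a$, the event $\{\hat a=a\}\cap V_a$ is independent of $\mu_a$. Lemma C.2 therefore gives

$$\mathbb P(\hat a=a,V_a\mid\mu_a=x_a)\le2\,\mathbb P(\hat a=a,V_a\mid\mu_a=y_a)+\frac1{100A}.$$

Combining these bounds, $\sum_{a\in\mathcal B}\mathbb P(\hat a=a,V_a)\le12\mathfrak R_K/g+0.01$. Every $V_a$ holds when fewer than $K$ arms are low. ∎

**Lemma B.2 (Moment matching).** Let $D\ge1$ be an integer. Let $G$ be a distribution on $[-\frac1{2D^2},\frac1{2D^2}]$ with mean zero and variance $s$. There are nonnegative measures $\nu^+,\nu^-$ on $[-1,0]$, of equal mass $\gamma\le2D^4s$, such that $G+\nu^-$ and $\delta_0+\nu^+$ have the same moments of orders $0,\dots,D$.

*Proof.* Let $f$ be a polynomial of degree at most $D$ with $|f|\le1$ on $[-1,0]$. Iterating Lemma C.1(c) gives $|f^{(i)}(0)|\le(2D^2)^i$. So, when $w=2D^2|z|\le1$,

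$$|f(z)-f(0)-f'(0)z|\le e^w-1-w\le w^2.$$

Hence the functional $f\mapsto\int f\,dG-f(0)$ has norm at most $4D^4s$ on these polynomials, viewed as a subspace of $C[-1,0]$. By the Hahn–Banach and Riesz theorems, a signed measure on $[-1,0]$ of the same norm represents it. Taking $f=1$ shows that this measure has total mass zero. Let $\nu^+,\nu^-$ be its positive and negative parts. ∎

### B.2 Proof of Theorem 5.1

Let $D=\lceil10\ell\rceil$ and $\epsilon=c_2\ell^{-3}$, where $c_2$ is a sufficiently small universal constant. Put $h=\epsilon\,\omega(K,k)$ and $x_a=h/\sigma_a$.

Let $m$ attain the maximum defining $\omega(K,k)$. If $m\ge1$, let $j=M$ attain $\mathrm{head}(m)$, so that $m/2\le M\le K$. If $m=0$, set $M=0$.

**Step 1: Four groups of arms.** The bounds in the table follow from $h\le\epsilon\min\{\mathrm{head}(m),\mathrm{tail}(m)\}$. For the middle group we also use $m\phi(m,j)\ge j$ when $j\le m^2$.

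| Group | Arms in $[A]$ | Bound on $x_a$ |
|---|---|---|
| fixed | $a\le K-M$ | not needed |
| window | $K-M<a<K+2m$ | $\epsilon\sqrt{\phi(m,M)/m}$ |
| middle | $a=K+j$ with $\max\{2m,1\}\le j\le m^2$ | $2\epsilon\sqrt{m\phi(m,j)}/j$ |
| far | $a=K+j$ with $j\ge2m$ and $j>m^2$ | $2\epsilon/\sqrt j$ |

If $m=0$, the window and middle groups are empty. Otherwise the window has between $M$ and $M+2m-1\le5M$ arms.

Call the window and middle arms *masked*. Define

$$q_a=1-\min\{0.99,\,100m/M\},\quad j_a=M\qquad\text{(window)},$$

$$q_a=m/(100\ell j_a),\quad j_a=a-K\qquad\text{(middle)}.$$

Let $G_a$ put mass $1-q_a$ at $x_a$ and mass $q_a$ at $y_a=x_a-x_a/q_a<0$. It has mean zero and variance $s_a=x_a^2(1-q_a)/q_a$. The table gives

$$\frac{x_a}{q_a}\le200\epsilon\ell\le\min\Big\{\frac1{2D^2},\epsilon_0\Big\},\qquad s_a\le10^4\epsilon^2\ell\,\frac{k+\sqrt{j_a}}{j_a},\qquad\sum_{a\text{ masked}}\frac1{j_a}\le6\ell. \tag{8}$$

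Call a masked arm *matched* if $j_a\le k^2$. For such an arm, apply Lemma B.2 to $G_a$ to obtain $\nu_a^\pm$ and $\gamma_a$. For the other masked arms, set $\nu_a^\pm=0$ and $\gamma_a=0$. By (8), for small $c_2$,

$$\gamma_a\le2D^4q_a(x_a/q_a)^2\le q_a,\qquad\sum_a\gamma_a=O(\epsilon^2\ell^6k)\le\frac k{100}. \tag{9}$$

**Step 2: Two product priors.** Let

$$h'=\min\{h,\ \epsilon_0k/(100T_K)\}.$$

For a far arm, let $z_a=h'/(\epsilon_0\sigma_a)$. Then $z_a\le x_a/\epsilon_0\le1$ and $\sum_az_a\le k/100$. Draw the coordinates of $\mu$ independently as follows.

| Group | Prior 1 | Prior 2 |
|---|---|---|
| fixed | $\delta_0$ | $\delta_0$ |
| masked | $(G_a+\nu_a^-)/(1+\gamma_a)$ | $(\delta_0+\nu_a^+)/(1+\gamma_a)$ |
| far | $\delta_{x_a}$ | $(1-z_a)\delta_0+z_a\delta_{-\epsilon_0}$ |

Write $\mathbb P_1,\mathbb P_2$ for the resulting joint laws of $(\mu,U,\hat a)$.

**Step 3: The data cannot separate the priors.** We use Lemma C.3.

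For a matched arm, the priors share their first $D$ moments. The two laws of $U_a$ are therefore within total variation $(D!)^{-1/2}$. Since $D!\ge e^D\ge(eA)^{10}$, these distances sum to less than $0.01$.

For every other arm, compare the law of $U_a$ with $\mathcal N(0,1)$. Under either prior, the $\chi^2$-divergence is zero for a fixed arm, at most $s_a^2$ for a masked arm, and at most $2x_a^2$ for a far arm. Unmatched masked arms have $k<\sqrt{j_a}$. So (8) and the bounds of Step 1 show that these divergences sum to $O(\epsilon^4\ell^3+\epsilon^2\ell)$.

For product measures, $1+\chi^2$ is multiplicative, and total variation is at most $\sqrt{\chi^2}/2$. For small $c_2$, the two laws of $U$ are thus within total variation $0.1$. Consequently,

$$\mathbb P_1(\hat a\text{ is not far})+\mathbb P_2(\hat a\text{ is far})\ge0.9. \tag{10}$$

**Step 4: The first prior.** We claim that

$$\mathbb P_1(\hat a\text{ is not far})\le0.21+24\mathfrak R_K/h. \tag{11}$$

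If $m=0$, the prior is a single instance whose suboptimal arms are the $K$ fixed arms. Then (11) follows from (7).

Let $m\ge1$, and call an arm low if $\mu_a<x_a$. All $K-M$ fixed arms are low, and no far arm is. By (9), a masked arm is low with probability at most $2q_a$. It is not low with probability at least $(1-q_a)/2$. In particular, the expected number of low middle arms is at most $m/50$.

We show that fewer than $M$ masked arms are low with probability at least $0.8$.

- Suppose $q_a=0.01$ on the window. The expected number of low masked arms is at most $0.1M+m/50\le0.14M$. Markov's inequality applies.
- Suppose $1-q_a=100m/M$ on the window. The number of window arms that are not low has mean at least $50m$. By Lemma C.1(a), it is at least $3m$ with probability at least $0.99$. With probability at least $0.98$, at most $m$ middle arms are low. On both events, at most $(M+2m-1)-3m+m=M-1$ masked arms are low.

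So at least $K$ arms are low with probability at most $0.2$.

Apply Lemma B.1 to the arms that are not far, with $g=h/2$. Condition 1 holds because low arms have $\mu_a\le0$. Fixed arms are always low. For masked arms, condition 2 follows from (8) and

$$\mathbb P_1(\mu_a=y_a)\,\sigma_a(x_a-y_a)\ge\frac{q_a}2\cdot\frac h{q_a}=\frac h2.$$

This proves (11).

**Step 5: The second prior.** Apply Lemma B.1 with level $0$ in place of $h$ and with $k$ in place of $K$. Take $\mathcal B$ to be the far arms, $y_a=-\epsilon_0$ and $g=h'$. Both conditions hold because $z_a\sigma_a\epsilon_0=h'$ and $z_a\le1$.

The expected number of low arms is at most $\sum_a\gamma_a+\sum_az_a\le k/50$. By Markov's inequality,

$$\mathbb P_2(\hat a\text{ is far})\le0.03+12\mathfrak R_k/h'. \tag{12}$$

Inequalities (10)–(12) give $24\mathfrak R_K/h+12\mathfrak R_k/h'\ge1/2$. Hence $\mathfrak R_K\ge h/96$ or $\mathfrak R_k\ge h'/48$. If the latter holds with $h'=h$, then $\mathfrak R_K\ge\mathfrak R_k\ge h/48$. If it holds with $h'<h$, then $\mathfrak R_k\ge\epsilon_0k/(4800T_K)$. Since $\epsilon_0\asymp\ell^{-1/2}$, the theorem follows. ∎

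### B.3 Proof of Theorem 5.3

Use the reduction of Appendix B.1 and condition on the logged actions. The scores are then independent, and the score of arm $a$ is a randomized function of $U_a$. Append independent continuous labels that implement the tie-breaking rule, and order the resulting pairs lexicographically.

Choose a threshold so that, at $\mu=0$, the probabilities $t_a$ of exceeding it sum to $1/8$. If $\|\mu\|_\infty\le\epsilon_0$, Lemma C.2 shows that the corresponding probabilities $t_a'$ satisfy

$$\tfrac12\Big(t_a-\frac1{100A}\Big)\le t_a'\le2t_a+\frac1{100A}.$$

In particular, $\sum_at_a'\le1/2$. Arm $a$ wins if it alone exceeds the threshold, which has probability at least $\frac14(t_a-\frac1{100A})_+$. Averaging over the logged actions gives numbers $w_a\ge0$ such that

$$\sum_aw_a\ge\frac1{40},\qquad\mathbb P_\mu(\hat a=a)\ge w_a\ \text{ whenever }\|\mu\|_\infty\le\epsilon_0.$$

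Put $R=4\mathfrak R_K/\epsilon_0$. We apply (7) to two instances.

First, take $\mu_a=0$ on the head and $\mu_a=\epsilon_0\sigma_{K+1}/\sigma_a$ on the tail. This gives $\sum_{a\le K}w_a\le R/\sigma_{K+1}$.

Second, let $\mathcal B$ consist of the $\min\{K,A-K\}$ tail arms with the largest $w_a\sigma_a$. Take $\mu_a=-\epsilon_0$ on $\mathcal B$ and $\mu_a=0$ elsewhere. This gives $\sum_{a\in\mathcal B}w_a\sigma_a\le R$. Hence $\sum_{a\in\mathcal B}w_a\le R/\sigma_{K+1}$, and every remaining tail arm has $w_a\le R/(K\sigma_a)$.

Summing over all arms yields $1/40\le R\,(2/\sigma_{K+1}+T_K/K)$. ∎

### B.4 Proofs of the Corollaries and of Remark 5.6

**Corollary 5.2.** Feasibility follows from Theorem 5.1, and the comparison then follows from Theorem 4.2. The minimax lower bound is Theorem 5.1 with $k=K$.

For the upper bound, let $B_i=\min\{\omega(K,K),K/T_K\}$ for $i\le K$, and $B_i=\sigma_A$ for $i>K$. By Lemma A.1(iv), this sequence is nondecreasing and feasible at $K$. Apply Theorem 4.2 and Lemma A.1(i). ∎

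**Corollary 5.4.** Under $\pi^{(b)}$, write $\sigma=\sigma_A$. Then $\iota\asymp\ell$, $\sigma_1=\dots=\sigma_b=\sigma A^{-3/2}$ and $T_b=(A-b)/\sigma$. The maxima defining $\rho_b$ and $\omega(b,k)$ are attained at $m=0$, and both equal $\sigma/\sqrt{A-b}$.

(a) Corollary 5.2 gives $\mathfrak R_{A/2}^*=\tilde O(\sigma/\sqrt A)$. Theorem 5.3 gives risk $\tilde\Omega(\sigma)$ for index rules.

(b) Corollary 5.2 gives $\mathfrak R_1^*=\tilde O(\sigma A^{-3/2})$ and $\mathfrak R_2^*=\tilde O(\sigma/A)$. Theorem 5.1 with $(K,k)=(2,1)$ gives $\mathfrak R_2=\tilde\Omega(\sigma/\sqrt A)$ or $\mathfrak R_1=\tilde\Omega(\sigma/A)$.

(c) By Lemma A.1(iii), $\rho_K\le\ell(1+\sqrt A/K)\min\{\rho_K,K/T_K\}$. Apply Theorem 4.2 and Corollary 5.2. ∎

**Remark 5.6.** The three values of $\sigma_a$ are $\sigma J^{-3}$, $\sigma$ and $\sigma J^2$. Fix $2\le K\le J/4$, so that $T_K\asymp J^2/\sigma$. Put $b_K=\sigma(J^{-1/2}+\sqrt KJ^{-3/4})$.

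Taking $j=J+2-K$ in $\mathrm{tail}(m)$ gives $\omega(K,1)\lesssim b_K$. Taking $m=0$ shows that $\omega(K,1)$ and $\rho_K$ are both $\gtrsim\sigma J^{-1/2}$. This gives the stated minimax rate. For $K\ge\sqrt J$, taking $m=K$ gives $\mathrm{head}(K)\gtrsim\sigma K^{-1/4}$ and $\mathrm{tail}(K)\gtrsim\sigma\sqrt KJ^{-3/4}$. Hence $\omega(K,1)\asymp b_K$.

An algorithm that is near-optimal on $\mathrm{MAB}_1$ has $\mathfrak R_1=\tilde O(\sigma J^{-3})$. For large $J$, this excludes the second alternative of Theorem 5.1 with $k=1$. So $\mathfrak R_K=\tilde\Omega(b_K)$.

Conversely, let $B_1=\sigma_2$, let $B_K=Cb_K$ for $2\le K\le J/4$ with a large constant $C$, and let $B_K=\sigma_A$ otherwise. The first alternative of Definition 3.1 holds when $k=1$ or $K>J/4$. The second holds in all other cases. Theorem 4.2 gives the matching upper bound. ∎

## Appendix C: Auxiliary Lemmas

**Lemma C.1 (Standard inequalities).**

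(a) *Chernoff bounds.* If $N$ is a sum of independent Bernoulli variables and $\mathbb EN=\lambda$, then $\mathbb P(N\le\lambda/2)\le e^{-\lambda/8}$ and $\mathbb P(N\ge4\lambda)\le e^{-\lambda}$.

(b) *Bernstein's inequality* (Vershynin, 2018, Lemma 2.7.7 and Theorem 2.8.2). Let $\xi_a,\zeta_a$ be independent, centered and 3-sub-Gaussian. For $t>0$, with probability at least $1-2e^{-t}$,
$$\Big|\sum_av_a\xi_a\zeta_a\Big|\lesssim\|v\|_2\sqrt t+\|v\|_\infty t.$$

(c) *Markov's polynomial inequality* (DeVore and Lorentz, 1993, Chapter 4). A polynomial $f$ of degree at most $D$ satisfies $\max_{[-1,0]}|f'|\le2D^2\max_{[-1,0]}|f|$.

**Lemma C.2.** If $|x-y|\le\epsilon_0$ and $f:\mathbb R\to[0,1]$ is measurable, then

$$\mathbb E_{\mathcal N(x,1)}f\le2\,\mathbb E_{\mathcal N(y,1)}f+\frac1{100A}.$$

*Proof.* Under $\mathcal N(x,1)$, the log-likelihood ratio is Gaussian with mean at most $\epsilon_0^2/2\le\log2-1/2$ and variance at most $\epsilon_0^2$. It exceeds $\log2$ with probability at most $e^{-1/(8\epsilon_0^2)}=1/(100A)$. Split the expectation on this event. ∎

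**Lemma C.3.** Let $\nu$ be a finite signed measure on $[-1,1]$. The density of $\nu*\mathcal N(0,1)$ with respect to $\mathcal N(0,1)$ has squared $L^2(\mathcal N(0,1))$ norm

$$\sum_{i\ge0}\frac1{i!}\Big(\int z^i\,d\nu\Big)^2.$$

*Proof.* The density is $u\mapsto\int e^{zu-z^2/2}\,d\nu(z)$. Its squared norm is $\iint e^{zz'}\,d\nu(z)\,d\nu(z')$. Expand the exponential. ∎
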